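\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Iteration complexity of the boosted scaled subgradient method\\ for a squared norm minus an $\ell_1$-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many iterations the boosted scaled subgradient method (BSSM) needs to find an $\epsilon$-critical point of $\|x\|^2+\langle c,x\rangle-\|Ax-b\|_1$, where $A$ is an $m\times n$ matrix, $m\ge n$, and the initial optimality gap is at most $\Delta$. We construct instances with a unique critical point on which every run started in a given box takes at least $\lfloor C^{-n}\min\{\Delta/\epsilon^2,(m/n)^n\}\rfloor$ iterations. The bound holds for all subgradients, all boosts that pass the Armijo test, and all scale matrices and step sizes within fixed bounds. More generally, it holds for every sequence satisfying a sufficient decrease and a relative error condition, and $C$ depends only on the constants in these two conditions. In fixed dimension, one choice of the parameters attains the bound up to a constant factor, and every choice attains it up to a logarithmic factor. In growing dimension, $O(n)$ absolute values force exponentially many iterations, and the exponent in the known $O(\epsilon^{-2})$ bound cannot be lowered at the price of a factor polynomial in $m$ and $n$.
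\end{abstract}

\section{Introduction}
This paper concerns the difference-of-convex (DC) problem
\begin{equation}\label{P}
\min_{x\in\R^n}\ \phi(x):=\|x\|^2+\langle c,x\rangle-\|Ax-b\|_1,
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$, $c\in\R^n$ and $m\ge n$. Its first component is perfectly conditioned and its second one is polyhedral, so it is among the simplest non-smooth DC problems. The case $b=0$, $c=0$ is equivalent to computing an $\ell_1$-norm principal component \cite{Kwak,MKP}.

Ferreira, Santos and Souza \cite{FSS} introduced the boosted scaled subgradient method (BSSM). Given a Clarke subgradient $\xi^k$ of $\phi$ at $x^k$, it computes
\begin{equation}\label{bssm}
d^k:=-\beta_kH_k^{-1}\xi^k,\qquad y^k:=x^k+d^k,\qquad x^{k+1}:=y^k+\lambda_kd^k,
\end{equation}
where $H_k$ is a scale matrix, $\beta_k$ is a step size and the boost $\lambda_k$ comes from an Armijo search started at $y^k$. They proved that $O(\Delta/\epsilon^2)$ iterations suffice to obtain $\|d^k\|\le\epsilon$, where $\Delta$ bounds the initial optimality gap. Both academic examples in \cite[Section~6.1]{FSS} have the form \eqref{P}. On them, the observed number of iterations hardly depends on the dimension. That paper closes by proposing to improve the method through the choice of $H_k$, $\beta_k$ and $\lambda_k$. One may therefore ask how far the bound $O(\Delta/\epsilon^2)$ can be improved for Problem~\eqref{P} when these parameters are chosen as well as possible.

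Our aim is to answer this question. Suppose that the Armijo constant is fixed, and that $\beta_k$ and the eigenvalues of $H_k$ stay in fixed compact subintervals of $(0,\infty)$, as required in \cite{FSS}. We construct an instance and a box of starting points from which \emph{every} run of BSSM needs at least
\begin{equation}\label{main}
\big\lfloor C^{-n}\min\{\Delta/\epsilon^2,\ (m/n)^n\}\big\rfloor
\end{equation}
iterations to reach an $\epsilon$-critical point. The constant $C$ does not depend on $m$, $n$, $\Delta$ or $\epsilon$. The parameters may be chosen with full knowledge of the instance. The instance has a single critical point, and each absolute value involves at most two consecutive variables, as in the examples of \cite{FSS}. We also prove an upper bound which shows that, in fixed dimension, the best-tuned method has complexity of exact order $\min\{\Delta/\epsilon^2,m^n\}$. The lower bound uses only two standard descent conditions. Hence it also covers the DC algorithm (DCA) \cite{PL}, its boosted version (BDCA) \cite{AV} and the proximal linearized method \cite{SOS}.

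The exponent in $\epsilon^{-2}$ is known to be optimal over general function classes. This was shown for steepest descent in \cite{CGT}, for first-order methods in high dimension in \cite{CDHS}, and for DCA and some of its accelerations in \cite{AKZ,An,GT}. In these examples the number of pieces, or the dimension, is at least proportional to the number of iterations. They leave open whether Problem~\eqref{P} admits a bound polynomial in $m$, $n$ and $\log(\Delta/\epsilon^2)$. Exponential lower bounds on succinctly described instances are classical for discrete dynamics, such as symmetric threshold networks \cite{GOl}, local search by single flips \cite{SY} and the $k$-means method \cite{Vattani}. For Problem~\eqref{P}, DCA with the natural decomposition is itself a symmetric threshold network. Those results do not allow the continuous freedom present in \eqref{bssm}.

The closest construction is Nesterov's Chebyshev--Rosenbrock function, studied in \cite{GO,Jarre}. From it we take the idea of a chain in which each coordinate makes its neighbor oscillate. Jarre \cite{Jarre} showed that piecewise linear descent paths for the smooth version of that function need exponentially many segments, because they are confined to a winding valley. Our coordinates have very different scales, so one scaled step can displace all the small ones, and the iterates are not confined in this way. We use instead an induction over the scales that keeps track of where the decrease of $\phi$ is spent. To our knowledge, the order $m^n$ in \eqref{main} is new even for DCA.

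Section~\ref{sec:pre} collects notation and two elementary facts. Section~\ref{sec:ass} states the descent conditions and verifies them for BSSM. The upper bound is proved in Section~\ref{sec:up} and the lower bound in Section~\ref{sec:low}. Section~\ref{sec:pca} treats $\ell_1$-norm principal components, and Section~\ref{sec:con} contains final remarks.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm and use $\sgn0=0$. For $x\in\R^n$, we set $x_{\le\ell}:=(x_1,\dots,x_\ell)$ and $x_{>\ell}:=(x_{\ell+1},\dots,x_n)$. The function $\phi$ in \eqref{P} is coercive, and $\phi^*$ denotes its minimum value.

\begin{definition}
A vector $s\in[-1,1]^m$ is \emph{admissible} at $x$ if $s_i=\sgn(Ax-b)_i$ whenever $(Ax-b)_i\ne0$. A \emph{face} is a maximal nonempty set on which the vector $\sgn(Ax-b)$ is constant.
\end{definition}

By the calculus rules in \cite[Section~2.3]{Clarke}, the Clarke subdifferential of $\phi$ is
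\[
\partial_c\phi(x)=\{2x+c-A^Ts:\ s\text{ is admissible at }x\}.
\]
We call $x$ \emph{$\epsilon$-critical} if $\dist(0,\partial_c\phi(x))\le\epsilon$, and \emph{critical} if this holds with $\epsilon=0$.

\begin{lemma}\label{le:model}
For all $x,x'\in\R^n$ and $\xi\in\partial_c\phi(x)$,
\[
\phi(x')\le\phi(x)+\langle\xi,x'-x\rangle+\|x'-x\|^2,
\]
with equality if $x$ and $x'$ lie in the same face. In particular, the face $F$ containing $x$ satisfies $\phi(x)-\inf_F\phi\le\|\xi\|^2/4$.
\end{lemma}
\begin{proof}
If $s$ is admissible at $x$, then $\|Ax'-b\|_1\ge\langle s,Ax'-b\rangle$, with equality on the face of $x$. This gives the first statement. The second follows by minimizing the right-hand side over $x'\in\R^n$.
\end{proof}

The next count is classical in the theory of hyperplane arrangements.

\begin{lemma}\label{le:faces}
There are at most $P:=\sum_{i=0}^n2^i\binom mi\le(2em/n)^n$ faces.
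\end{lemma}
\begin{proof}
A new hyperplane cuts a face into at most three parts, and the faces that it cuts have distinct traces on it. So the maximal number of faces satisfies $P(m,n)\le P(m-1,n)+2P(m-1,n-1)$, with $P(0,n)=P(m,0)=1$. Induction gives the first bound, and $\sum_{i\le n}\binom mi\le(em/n)^n$ gives the second.
\end{proof}

\section{The method and assumptions}\label{sec:ass}
Fix $\kappa_1,\kappa_2>0$. We call $(x^k)_{k\ge0}$ a \emph{descent sequence} if, for every $k$,
\begin{enumerate}
\item[(H1)] $\phi(x^{k+1})\le\phi(x^k)-\kappa_1\|x^{k+1}-x^k\|^2$;
\item[(H2)] there is $\xi^k\in\partial_c\phi(x^k)$ with $\|\xi^k\|\le\kappa_2\|x^{k+1}-x^k\|$.
\end{enumerate}
Conditions of this kind are standard in convergence proofs under the Kurdyka--\L ojasiewicz property; see \cite{AMA,ABS}. A run that stops at a critical point is extended as a constant sequence.

In \cite{FSS}, Problem~\eqref{P} is written as $\phi=g-h$ with $g(x)=(1+\sigma/2)\|x\|^2+\langle c,x\rangle$, and the parameters of \eqref{bssm} satisfy
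\begin{equation}\label{par}
\omega I\preceq H_k\preceq\varpi I,\qquad \beta_{min}\le\beta_k\le\omega/2,\qquad
\phi(y^k+\lambda_kd^k)\le\phi(y^k)-\rho\lambda_k^2\|d^k\|^2,
\end{equation}
where $H_k$ is symmetric, $\lambda_k\ge0$, and $\omega,\varpi,\beta_{min},\rho$ are positive constants. The next proposition follows the estimates of \cite[Section~4]{FSS}. It needs no upper bound on $\lambda_k$.

\begin{proposition}\label{pr:bssm}
Every sequence satisfying \eqref{bssm} and \eqref{par} is a descent sequence with $\kappa_1=\rho/(1+\rho)$ and $\kappa_2=\varpi/\beta_{min}$.
\end{proposition}
\begin{proof}
We have $\langle\xi^k,d^k\rangle=-\langle H_kd^k,d^k\rangle/\beta_k\le-2\|d^k\|^2$. Thus Lemma~\ref{le:model} and \eqref{par} give $\phi(x^{k+1})\le\phi(x^k)-(1+\rho\lambda_k^2)\|d^k\|^2$. Since $(1+\lambda_k)^2\le(1+1/\rho)(1+\rho\lambda_k^2)$, we obtain (H1). Moreover, $\|\xi^k\|\le(\varpi/\beta_{min})\|d^k\|$ and $\|d^k\|\le\|x^{k+1}-x^k\|$, which gives (H2).
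\end{proof}

\begin{remark}
Under \eqref{par} we have $2\|d^k\|\le\|\xi^k\|\le\kappa_2\|d^k\|$, so our bounds also apply to the stopping test of \cite{FSS}, after rescaling $\epsilon$. The choice $H_k=I$, $\beta_k=1/(2+\sigma)$ gives BDCA, and it gives DCA when $\lambda_k=0$. For \eqref{P}, the proximal linearized method with a fixed parameter is DCA with a larger $\sigma$.
\end{remark}

\begin{example}\label{ex:exact}
Take $H_k=I$, $\beta_k=1/4$ and $\rho\le1$, and start the Armijo search at $\lambda=1$. The function $t\mapsto\phi(x^k+td^k)-t^2\|d^k\|^2$ is concave and has the supergradient $-4\|d^k\|^2$ at $0$. Hence $\phi(y^k+d^k)-\phi(y^k)\le-\|d^k\|^2$, the first trial is accepted, and BSSM becomes
\begin{equation}\label{exact}
x^{k+1}=x^k-\xi^k/2.
\end{equation}
This is DCA with $\sigma=0$. By Lemma~\ref{le:model}, it satisfies (H1) and (H2) with $\kappa_1=1$ and $\kappa_2=2$.
\end{example}

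\section{Iteration-complexity upper bounds}\label{sec:up}
In this section we refine the bound of \cite[Section~4.2]{FSS} for Problem~\eqref{P}. The second statement below is the classical finite convergence argument for polyhedral DCA \cite{PL}. We use the constant
\[
\theta:=\min\{1,\ 4\kappa_1/(5\kappa_2^2)\}.
\]

\begin{theorem}\label{th:up}
Let $(x^k)$ be a descent sequence with $\phi(x^0)-\phi^*\le\Delta$, let $\epsilon>0$, and let $N$ be the number of indices $k$ with $\|\xi^k\|>\epsilon$. Then, with $P$ as in Lemma~\ref{le:faces},
\[
N\le\frac P\theta\log\Big(1+\frac{3\Delta}{\theta P\epsilon^2}\Big).
\]
For the iteration \eqref{exact}, we have $N\le\min\{2P,\ 4\Delta/\epsilon^2\}$.
\end{theorem}
\begin{proof}
Call $k$ a \emph{visit} to the face $F$ if $x^k\in F$ and $\|\xi^k\|>\epsilon$. For a visit, set $\delta_k:=\phi(x^k)-\inf_F\phi+\epsilon^2$. Lemma~\ref{le:model} gives $\epsilon^2\le\delta_k\le\frac54\|\xi^k\|^2$, so (H1) and (H2) imply
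\[
\phi(x^k)-\phi(x^{k+1})\ge\theta\delta_k.
\]
In particular, $N$ is finite, and successive visits $k<k'$ to the same face satisfy $\delta_{k'}\le e^{-\theta}\delta_k$. If $F$ has $N_F\ge1$ visits, the first of them therefore decreases $\phi$ by at least $\theta\epsilon^2e^{\theta(N_F-1)}\ge\frac13\theta\epsilon^2(e^{\theta N_F}-1)$. Summing over the faces and using Jensen's inequality, we obtain $\Delta\ge\frac13\theta\epsilon^2P(e^{\theta N/P}-1)$. This is the first statement.

For \eqref{exact}, Lemma~\ref{le:model} gives $\phi(x^{k+1})\le\phi(x^k)-\|\xi^k\|^2/4\le\inf_F\phi$ at every visit to $F$. The first inequality yields $N\le4\Delta/\epsilon^2$. After a second visit to $F$, the value of $\phi$ is strictly below $\inf_F\phi$, so there is no third visit.
\end{proof}

\section{Iteration-complexity lower bounds}\label{sec:low}
In this section we prove \eqref{main}. We define the instance, locate its approximate critical points, and then count the iterations that a descent sequence needs to reach them.

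\subsection{Construction of the instance}
Set $M:=100$. Define $\gamma$ on $[0,15]$ as follows. Let $\gamma(p):=(15-p)/4$ for $1/10\le p\le15$. On $[0,1/10]$, let $\gamma'$ be continuous and piecewise linear, with $\gamma'(0)=0$, $\gamma'(1/10)=-1/4$ and one further knot at $1/20$, where its value is chosen so that $\gamma(0)=M$. Extend $\gamma$ to $\R$ by $\gamma(-p)=\gamma(p)$ and $\gamma(p+30)=-\gamma(p)$. Then:
\begin{enumerate}
\item[(G1)] $\gamma$ takes the values $M$ and $-M$ alternately at the points of $30\mathbb Z$, and is strictly monotone between consecutive ones;
\item[(G2)] $|\gamma(p)|\le4$ whenever $\dist(p,30\mathbb Z)\ge1/10$;
\item[(G3)] $|\gamma'(p)|=1/4$ whenever $|\gamma(p)|\le3$.
\end{enumerate}
Let $\Lambda\ge100$ be a Lipschitz constant of both $\gamma$ and $\gamma'$, and define
\[
V(p,q):=|\gamma(p)|-q\gamma(p).
\]
Note that $V(\cdot,q)$ is Lipschitz continuous with constant $\Lambda(1+|q|)$.

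Set $K:=10^4$ and $K':=540K$. Fix an integer $R$, depending only on $\kappa_1$ and $\kappa_2$, so large that
\begin{equation}\label{R}
R\ge10\Lambda^2,\qquad \eta:=\sqrt{\frac{K'}{\kappa_1R}}\le\frac1{M+3\Lambda},\qquad \kappa_1\sqrt R>20\kappa_2K'.
\end{equation}
Put $\gamma_i:=\gamma(i/R)$, $\Theta:=(1+\kappa_2)\eta R$ and $\mu:=R\min_{i\in\mathbb Z}|\gamma_{i+1}-\gamma_i|$. By (G1) and periodicity, $\mu>0$. Let $S$ be any multiple of $30$ such that
\begin{equation}\label{S}
S\ge R+5\Theta,\qquad 64R\,(2+\Theta S/\mu)\le S^2/540.
\end{equation}
These conditions hold for all $S\ge S_0$, where $S_0$ is a multiple of $30$ depending only on $\kappa_1$ and $\kappa_2$. Finally, set $B:=RS^2$. Since $60$ divides $S^2$, we have $\gamma_B=\gamma_{-B}=M$.

All sums over $i$ below run from $-B$ to $B-1$. Define the affine functions
\[
\psi_i(q):=RV(i/R,q),\qquad t_i(q):=i+\tfrac12+\psi_{i+1}(q)-\psi_i(q),
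\]
and let
\[
E_0(u):=u^2+B^2-\sum_i|u-i-\tfrac12|,\qquad
E(u,q):=u^2+B^2+2RM(1-q)-\sum_i|u-t_i(q)|.
\]
We measure the coordinate $x_\ell$ in three units:
\[
u_\ell:=x_\ell/S^\ell,\qquad p_\ell:=u_\ell/R,\qquad q_\ell:=u_\ell/B=p_\ell/S^2.
\]
The instance is
\begin{equation}\label{inst}
\phi(x):=G_n(x)-2MS^{2n}u_n,\qquad\text{where}\quad
G_\ell(x):=S^2E_0(u_1)+\sum_{\nu=2}^\ell S^{2\nu}E(u_\nu,q_{\nu-1}).
\end{equation}
Up to an additive constant, it has the form \eqref{P} with rational data and $m=2RS^2n$. Each row of $A$ is supported on at most two consecutive columns. We write
\[
r_{1,i}:=u_1-i-\tfrac12,\qquad r_{\ell,i}:=u_\ell-t_i(q_{\ell-1})\quad(\ell\ge2),
\]
and we call $(\sgn r_{\ell,i})_i$ the \emph{pattern of level $\ell$}.

\begin{remark}
The idea is as follows. We will see that $E(u_\ell,q_{\ell-1})$ is close to $2RV(p_\ell,q_{\ell-1})$. The function $V(\cdot,q)$ has a thin barrier at each multiple of $30$. These barriers disappear alternately at $q=1$ and at $q=-1$. So coordinate $\ell$ can only advance quietly if coordinate $\ell-1$ travels back and forth across its range, which contains about $S^2/15$ barriers of its own.
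\end{remark}

\subsection{Basic estimates and critical points}
Let $D(u):=\dist(u,[-B,B])$.

\begin{lemma}\label{le:E}
For all $u,q\in\R$, the following statements hold:
\begin{enumerate}
\item[(i)] $|t_i(q)-i-\frac12|\le\Lambda(1+|q|)$, and the slope of $t_i$ has absolute value in $[\mu,\Lambda]$. If $|q|\le2$, then $t_{i+1}(q)-t_i(q)\ge1/2$.
\item[(ii)] If $|q|\le2$ and $|u|\le B$, then $|E(u,q)-2RV(u/R,q)|\le9\Lambda^2$.
\item[(iii)] $|E(u,q)-D(u)^2|\le201R(1+|q|)^2$ and $|E_0(u)-D(u)^2|\le1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two claims of item (i) follow from the definitions. If $|q|\le2$, then $V(\cdot,q)$ is the maximum of the two functions $(\pm1-q)\gamma$, whose derivatives are $3\Lambda$-Lipschitz. Hence $\psi_{i+2}-2\psi_{i+1}+\psi_i\ge-3\Lambda/R\ge-1/2$, which completes item (i).

For an integer $j\in[-B,B]$, set $\varsigma_i:=1$ if $i<j$ and $\varsigma_i:=-1$ otherwise. Telescoping and using $\psi_{\pm B}(q)=RM(1-q)$, we obtain
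\begin{equation}\label{tel}
E(u,q)=(u-j)^2+2\psi_j(q)-\sum_i\big[\,|u-t_i(q)|-\varsigma_i(u-t_i(q))\,\big].
\end{equation}
The brackets are nonnegative. If $|q|\le2$, the numbers $t_i(q)$ increase with $i$, so all brackets vanish for some $j$. Thus $E(u,q)=\min_j\{(u-j)^2+2\psi_j(q)\}$. Since $|\psi_j(q)-RV(u/R,q)|\le3\Lambda|u-j|$, for $|u|\le B$ the difference in item (ii) lies between $-9\Lambda^2$ and $\frac14+3\Lambda$.

To prove item (iii), take in \eqref{tel} an integer $j\in[-B,B]$ nearest to $u$. Then $0\le(u-j)^2-D(u)^2\le1/4$ and $\varsigma_i(u-i-\frac12)=|u-i-\frac12|$. Put $\tau:=\Lambda(1+|q|)$. By item (i), each bracket is at most $2\tau$, and it vanishes unless $|u-i-\frac12|<\tau$. So the brackets add up to at most $2\tau(2\tau+1)\le6\tau^2$. Since $|\psi_j(q)|\le RM(1+|q|)$ and $R\ge10\Lambda^2$, the first bound follows. The same computation gives $E_0(u)=(u-j)^2$.
\end{proof}

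Let $s=(s_{\ell,i})$ be admissible at $x$, and let $\xi\in\partial_c\phi(x)$ be the corresponding subgradient. Define
\[
j_\ell:=\frac12\sum_is_{\ell,i}\in[-B,B],\qquad
f_\ell:=M+\frac12\sum_is_{\ell+1,i}(\gamma_{i+1}-\gamma_i)\quad(\ell<n),\qquad f_n:=M.
\]
Replace each $|r_{\ell,i}|$ in \eqref{inst} by $s_{\ell,i}r_{\ell,i}$ and differentiate. Since $B=RS^2$, this gives
\begin{equation}\label{xi}
\xi_\ell=2S^\ell(u_\ell-j_\ell-f_\ell),\qquad \ell=1,\dots,n.
\end{equation}
The function $U_\ell:=\phi-G_\ell$ contains only the absolute values of the levels above $\ell$. If $x'$ has the same patterns as $x$ at those levels, the replacement changes neither $U_\ell(x)$ nor $U_\ell(x')$. In that case,
\begin{equation}\label{U}
U_\ell(x')-U_\ell(x)=\langle\xi_{>\ell},z\rangle+\|z\|^2-2RS^{2\ell}f_\ell\,(p_\ell'-p_\ell),\qquad z:=x'_{>\ell}-x_{>\ell}.
\end{equation}

\begin{lemma}\label{le:G}
For all such $x$, $s$ and $\xi$, and for all $\ell$, the following statements hold:
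\begin{enumerate}
\item[(i)] Assume that $\ell=1$ or $|q_{\ell-1}|\le2$. Then $s_{\ell,i}<1$ for $i>j_\ell-1$, and $s_{\ell,i}>-1$ for $i<j_\ell$. If in addition $\ell\ge2$, then $f_{\ell-1}$ is a convex combination of $\gamma_{\lfloor j_\ell\rfloor}$ and $\gamma_{\lceil j_\ell\rceil}$, and so $|f_{\ell-1}|\le M$.
\item[(ii)] $D(u_\ell)\le|\xi_\ell|/S^\ell+M$.
\item[(iii)] $-S^{2\ell+2}\le G_\ell(x)\le S^{2\ell+2}+4\|\xi_{\le\ell}\|^2$. The last term can be omitted if $|u_\nu|\le B$ for all $\nu\le\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
In item (i), $r_{\ell,i}$ is strictly decreasing in $i$ by Lemma~\ref{le:E}(i). So there is an index $i_0$ with $s_{\ell,i}=1$ for $i<i_0$ and $s_{\ell,i}=-1$ for $i>i_0$. With $\tau:=(1+s_{\ell,i_0})/2$, we find $j_\ell=i_0+\tau$ and, if $\ell\ge2$, $f_{\ell-1}=(1-\tau)\gamma_{i_0}+\tau\gamma_{i_0+1}$. This proves item (i).

By \eqref{xi}, $D(u_\ell)\le|\xi_\ell|/(2S^\ell)+|f_\ell|$. If $|q_\ell|\le2$, then $|f_\ell|\le M$. Otherwise, $|f_\ell|\le M+B\Lambda/R\le B/2\le D(u_\ell)/2$. Item (ii) follows in both cases.

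To prove item (iii), set $\Sigma:=\sum_{\nu\le\ell}S^{2\nu}D(u_\nu)^2$. Since $(1+|q_\nu|)^2\le8+2D(u_\nu)^2/B^2$, Lemma~\ref{le:E}(iii) gives
\[
|G_\ell(x)-\Sigma|\le3216RS^{2\ell}+(402/B)\Sigma\le3216RS^{2\ell}+\Sigma.
\]
By item (ii), $2\Sigma\le4\|\xi_{\le\ell}\|^2+8M^2S^{2\ell}$. Also $\Sigma=0$ if $|u_\nu|\le B$ for all $\nu\le\ell$. It remains to note that $3216R+8M^2\le S^2$, because $S\ge R\ge10^5$.
\end{proof}

The next result shows that a descent sequence cannot stall on its way.

\begin{proposition}\label{pr:crit}
Define $x^*$ by $x^*_\ell:=(B+M)S^\ell$. If $\xi\in\partial_c\phi(x)$ and $\|\xi\|\le S$, then $\xi=2(x-x^*)$. Consequently, $x^*$ is the only critical point of \eqref{inst}, and every $S$-critical point satisfies $q_n\ge1$.
\end{proposition}
\begin{proof}
By \eqref{xi} and Lemma~\ref{le:G}, for every $\ell$ we have
\begin{equation}\label{bal}
|u_\ell-j_\ell-f_\ell|\le1/2,\qquad |q_\ell|\le2,\qquad |f_\ell|\le M.
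\end{equation}
We prove by induction on $\ell$ that
\begin{gather}
|r_{\ell,i}-(u_\ell-i-\tfrac12)|\le1\quad\text{for all indices } i\in[j_\ell-1,j_\ell],\label{load}\\
|f_\ell|>2\ \Longrightarrow\ j_\ell=B\sgn f_\ell.\label{stop}
\end{gather}
First, \eqref{load} implies \eqref{stop}. Indeed, if $j_\ell<B$, take $i=\lfloor j_\ell\rfloor$. Lemma~\ref{le:G}(i) gives $s_{\ell,i}<1$, so $r_{\ell,i}\le0$. Then $u_\ell\le j_\ell+3/2$ by \eqref{load}, and $f_\ell\le2$ by \eqref{bal}. In the same way, if $j_\ell>-B$, the index $i=\lceil j_\ell\rceil-1$ gives $f_\ell\ge-2$.

For $\ell=1$, \eqref{load} is trivial. Assume \eqref{stop} at a level $\ell<n$. We must show that $|\psi_{i+1}(q_\ell)-\psi_i(q_\ell)|\le1$ for $i\in[j_{\ell+1}-1,j_{\ell+1}]$. By Lemma~\ref{le:G}(i), we have $|\gamma-f_\ell|\le2\Lambda/R\le1$ on the interval $Y:=[(j_{\ell+1}-1)/R,(j_{\ell+1}+1)/R]$. If $|f_\ell|\le2$, then (G3) gives $|\gamma'|=1/4$ on $Y$, and the difference is at most $(1+|q_\ell|)/4\le1$. If $|f_\ell|>2$, then $\gamma$ has the sign of $f_\ell$ on $Y$, and \eqref{stop} and \eqref{bal} give
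\[
|\psi_{i+1}(q_\ell)-\psi_i(q_\ell)|\le\Lambda\,|\sgn f_\ell-q_\ell|\le\Lambda(M+1)/B\le1.
\]
This completes the induction.

Now $f_n=M$, so $j_n=B$ by \eqref{stop}. Then $f_{n-1}=\gamma_B=M$, so $j_{n-1}=B$, and so on. Thus \eqref{xi} reads $\xi=2(x-x^*)$. The last statement follows, since $\phi$ has a minimizer.
\end{proof}

\subsection{Counting the iterations}
Fix a descent sequence for \eqref{inst}. A superscript $k$ refers to the point $x^k$.

\begin{definition}
An interval of indices $[k',k'']$ is an \emph{$\ell$-sweep} if:
\begin{enumerate}
\item[(S1)] one of the numbers $q_\ell^{k'}$, $q_\ell^{k''}$ is at most $-1/2$, and the other is at least $1/2$;
\item[(S2)] $\phi(x^{k'})-\phi(x^{k''})\le KRS^{2\ell+2}$;
\item[(S3)] when $\ell<n$, the numbers $p_{\ell+1}^k$, $k\in[k',k'']$, lie in an interval of length $31$, and the patterns of the levels above $\ell+1$ are constant on $[k',k'']$.
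\end{enumerate}
\end{definition}

The following lemma is the main step. Its point is that the constant $K$ does not deteriorate from one level to the next.

\begin{lemma}\label{le:sweep}
For $2\le\ell\le n$, every $\ell$-sweep contains at least $S^2/180$ pairwise disjoint $(\ell-1)$-sweeps.
\end{lemma}
\begin{proof}
Write $p^k:=p_\ell^k$ and $q^k:=q_{\ell-1}^k$. We treat the case in which $p^k$ goes from $(-\infty,-S^2/2]$ to $[S^2/2,\infty)$. The other case is the same with the orientation of the $p$-axis reversed.

For $0\le a<S^2/90$, set $\pi_a:=-S^2/2+90a$, which is a multiple of $30$. Let $k_a^+$ be the first index of the sweep with $p^k\ge\pi_a+90$. Let $k_a^--1$ be the last earlier index with $p^k\le\pi_a$. The \emph{block} $a$ is the possibly empty set $\{k_a^-,\dots,k_a^+-1\}$. On it we have $\pi_a<p^k<\pi_a+90$. In particular, the blocks are pairwise disjoint, and $|q_\ell^k|\le1/2$ on them. We discard three kinds of blocks and find an $(\ell-1)$-sweep in each remaining one.

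\emph{Step 1: long steps and large decreases.} Discard the block $a$ if $p^{k_a^-}>\pi_a+1$. In this case a single step passes over $[\pi_a,\pi_a+1]$. A step passes over at most $|p^{k+1}-p^k|^2$ of these disjoint unit intervals. By (H1), (S2) and \eqref{R}, the number of such blocks is at most
\[
\sum_k|p^{k+1}-p^k|^2\le\frac{KS^2}{\kappa_1R}\le\frac{S^2}{540}.
\]
Next, discard the blocks that violate
\begin{equation}\label{cheap}
\phi(x^{k_a^-})-\phi(x^{k_a^+})\le K'RS^{2\ell}.
\end{equation}
By (S2), there are at most $S^2/540$ of them. For every index $k$ in a remaining block, (H1), (H2) and \eqref{cheap} give
\begin{equation}\label{small}
|p^{k+1}-p^k|\le\eta,\qquad \|x^{k+1}-x^k\|\le\Theta S^\ell,\qquad \|\xi^k\|\le\Theta S^\ell.
\end{equation}
Lemma~\ref{le:G}(ii) then gives $D(u_{\ell-1}^k)\le\Theta S+M\le B$, that is, $|q^k|\le2$.

\emph{Step 2: changes at level $\ell+1$.} If $\ell<n$, discard each remaining block on which the pattern of level $\ell+1$ is not constant. In such a block, some $\sgn r_{\ell+1,i}$ differs at two consecutive iterates. By \eqref{small} and Lemma~\ref{le:E}(i), one of these iterates, say $x$, satisfies
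\begin{equation}\label{near}
0<|r_{\ell+1,i}(x)|\le\Theta/S+\Lambda\Theta/B\le2\Theta/S<1/2.
\end{equation}
Give the block the label $(i,\sgn r_{\ell+1,i}(x))$. Consecutive breakpoints are at least $1/2$ apart. Hence the label determines the pattern of level $\ell+1$ at $x$, and this pattern has no zero entry. Moreover, $|u_{\ell+1}-i-\frac12|\le3\Lambda+\frac12$, and by (S3) $u_{\ell+1}$ stays in an interval of length $31R$. So at most $2(31R+6\Lambda+2)\le64R$ labels occur.

Let $x$ and $x'$ be the selected iterates of two blocks with the same label, with subgradients $\xi$ and $\xi'$. By (S3), they have the same patterns at all levels above $\ell$. They also have the same $f_\ell$, because their pattern of level $\ell+1$ has no zero entry. Add \eqref{U} to the same identity with $x$ and $x'$ exchanged. This gives $2\|z\|^2=\langle\xi'_{>\ell}-\xi_{>\ell},z\rangle$. By \eqref{small}, $\|z\|\le\Theta S^\ell$, and so $|u_{\ell+1}-u'_{\ell+1}|\le\Theta/S$. Together with \eqref{near}, this yields $|t_i(q_\ell)-t_i(q'_\ell)|\le3\Theta/S$. Therefore
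\[
|p_\ell-p'_\ell|=S^2|q_\ell-q'_\ell|\le3\Theta S/\mu.
\]
Thus at most $2+\Theta S/\mu$ blocks share a label. By \eqref{S}, at most $S^2/540$ blocks are discarded in this step.

At least $S^2/90-3S^2/540=S^2/180$ blocks remain. Fix one of them, say $a$. The patterns of all levels above $\ell$ are constant on it.

\emph{Step 3: a small subgradient before each barrier.} Set $z_1:=\pi_a+30$ and $z_2:=\pi_a+60$. Let $k_2$ be the first index of the block with $p^k\ge z_2$, and let $k_1$ be the last earlier index with $p^k\le z_1$. By Step~1, both belong to the block, and $|p^{k_\nu}-z_\nu|\le\eta\le1/400$ for $\nu=1,2$. Also $z_1-\eta\le p^k\le z_2+\eta$ on $[k_1,k_2]$. Hence $[k_1,k_2]$ satisfies (S3) at level $\ell-1$.

We claim that, for $\nu=1,2$, the block contains an index $\bar k_\nu<k_\nu$ with
\begin{equation}\label{calm}
p^{\bar k_\nu}\in W_\nu:=[z_\nu-\tfrac15,\ z_\nu-\tfrac1{10}],\qquad \|\xi^{\bar k_\nu}\|\le\sqrt R\,S^\ell.
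\end{equation}
Indeed, the sequence crosses $W_\nu$ between the indices $k_a^-$ and $k_\nu$. The steps of this crossing that start in $W_\nu$ advance $p^k$ by at least $1/10-\eta\ge1/20$. Their total length is therefore at least $RS^\ell/20$. If all of them had $\|\xi^k\|>\sqrt RS^\ell$, then by (H1) and (H2) they would decrease $\phi$ by at least
\[
\frac{\kappa_1}{\kappa_2}\sqrt RS^\ell\cdot\frac{RS^\ell}{20}>K'RS^{2\ell},
\]
where we used \eqref{R}. This contradicts \eqref{cheap}.

\emph{Step 4: passing the barriers.} Let $\bar k\in\{\bar k_1,\bar k_2\}$, and let $k$ be any index of the block. We estimate the three terms of $\phi=U_\ell+S^{2\ell}E(u_\ell,q_{\ell-1})+G_{\ell-1}$. Since $|f_\ell|\le M$ at $x^{\bar k}$, the identity \eqref{U}, Lemma~\ref{le:E}(ii) and Lemma~\ref{le:G}(iii) give, respectively,
\begin{align*}
U_\ell(x^k)-U_\ell(x^{\bar k})&\ge-\tfrac14\|\xi^{\bar k}_{>\ell}\|^2-2MRS^{2\ell}|p^k-p^{\bar k}|,\\
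E(u_\ell^k,q^k)-E(u_\ell^{\bar k},q^{\bar k})&\ge2R\big(V(p^k,q^k)-V(p^{\bar k},q^{\bar k})\big)-18\Lambda^2,\\
G_{\ell-1}(x^k)-G_{\ell-1}(x^{\bar k})&\ge-2S^{2\ell}-4\|\xi^{\bar k}_{\le\ell-1}\|^2.
\end{align*}
By (G2), $V(p^{\bar k},q^{\bar k})\le12$. Using also \eqref{calm} and $18\Lambda^2+2\le2R$, we obtain
\begin{equation}\label{key}
\phi(x^k)-\phi(x^{\bar k})\ge2RS^{2\ell}\big(V(p^k,q^k)-15-M|p^k-p^{\bar k}|\big).
\end{equation}
Take $\bar k=\bar k_\nu$ and $k=k_\nu$. The left-hand side is then nonpositive, so
\[
M-q^{k_\nu}\gamma(z_\nu)=V(z_\nu,q^{k_\nu})\le15+M(\tfrac15+\eta)+3\Lambda\eta\le36.
\]
Since $\gamma(z_1)=-\gamma(z_2)\in\{M,-M\}$, the numbers $q^{k_1}$ and $q^{k_2}$ have opposite signs and absolute values larger than $1/2$. This is (S1) at level $\ell-1$.

Finally, take $\bar k=\bar k_1$ and $k=k_2$ in \eqref{key}. Since $V(p,q)\ge-M$ for $|q|\le2$,
\[
\phi(x^{k_1})-\phi(x^{k_2})\le\phi(x^{\bar k_1})-\phi(x^{k_2})\le2RS^{2\ell}(M+15+31M)\le KRS^{2\ell}.
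\]
This is (S2) at level $\ell-1$. Hence $[k_1,k_2]$ is an $(\ell-1)$-sweep contained in the block.
\end{proof}

\begin{proposition}\label{pr:count}
Let $\phi$ be given by \eqref{inst}, and let $X_0$ be the box defined by $|q_\ell|\le1$ for all $\ell$ and $q_n\le-1/2$. If $x^0\in X_0$, then $\phi(x^0)-\phi^*\le KRS^{2n+2}$, and no descent sequence starting at $x^0$ has an $S$-critical iterate $x^k$ with $k<(S^2/180)^n$.
\end{proposition}
\begin{proof}
By Proposition~\ref{pr:crit}, $\phi^*=\phi(x^*)$. Lemma~\ref{le:G}(iii) gives
\[
\phi(x^0)-\phi^*\le2S^{2n+2}+2M(2B+M)S^{2n}\le KRS^{2n+2}.
\]
Suppose that $x^k$ is $S$-critical. Then $q_n^k\ge1$ by Proposition~\ref{pr:crit}, so $[0,k]$ is an $n$-sweep. By Lemma~\ref{le:sweep}, it contains at least $(S^2/180)^{n-1}$ disjoint $1$-sweeps. During a $1$-sweep, $x_1$ moves by at least $RS^3$, while the squared step lengths add up to at most $KRS^4/\kappa_1$. By the Cauchy--Schwarz inequality, a $1$-sweep has at least $\kappa_1RS^2/K\ge S^2$ steps. Hence $k\ge(S^2/180)^n$.
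\end{proof}

\subsection{The main result}
It remains to choose $S$ and to rescale.

\begin{theorem}\label{th:low}
For all $\kappa_1,\kappa_2>0$ there is $C\ge1$ with the following property. Let $m\ge n\ge1$ and $\Delta,\epsilon>0$ be such that
\[
N:=C^{-n}\min\{\Delta/\epsilon^2,\ (m/n)^n\}\ge1.
\]
Then there are an instance of Problem~\eqref{P} and a box $X$ with nonempty interior such that:
\begin{enumerate}
\item[(i)] each row of $A$ is supported on at most two consecutive columns, and $\phi$ has a unique critical point;
\item[(ii)] $\phi(x^0)-\phi^*\le\Delta$ for all $x^0\in X$;
\item[(iii)] every sequence that starts in $X$ and satisfies {\rm(H1)} and {\rm(H2)} has $\dist(0,\partial_c\phi(x^k))>\epsilon$ for all $k<N$.
\end{enumerate}
In particular, this applies to all runs of BSSM that satisfy \eqref{par}, with $C$ depending only on $\rho$ and $\varpi/\beta_{min}$.
\end{theorem}
\begin{proof}
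Set $C:=KRS_0^2$ and $Z:=\min\{(\Delta/\epsilon^2)^{1/n},m/n\}$, so that $Z\ge C$. Let $S$ be the largest multiple of $30$ with $KRS^2\le Z$. Then $S\ge S_0\ge30$ and $Z\le4KRS^2$. Consequently, $S^2/180\ge Z/(720KR)\ge Z/C$, that is, $(S^2/180)^n\ge N$.

The instance \eqref{inst} has $2RS^2n\le m$ rows, and we add zero rows to reach $m$. With $\tau:=\epsilon/S$, replace $\phi(x)$ by $\tau^2\phi(x/\tau)$ and set $X:=\tau X_0$. This rescaling preserves the form \eqref{P} and the conditions (H1) and (H2). It multiplies subgradients by $\tau$. The gap on $X$ becomes at most $\epsilon^2KRS^{2n}\le\epsilon^2Z^n\le\Delta$. The result follows from Propositions~\ref{pr:crit}, \ref{pr:count} and~\ref{pr:bssm}.
\end{proof}

For fixed $n$, $\kappa_1$ and $\kappa_2$, the bound of Theorem~\ref{th:low} has order $\min\{\Delta/\epsilon^2,m^n\}$. By Theorem~\ref{th:up}, the version of BSSM in Example~\ref{ex:exact} attains this order, and every descent sequence attains it up to a factor $O(\log(2+\Delta/\epsilon^2))$. For growing dimension we have the following consequence.

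\begin{corollary}\label{co:exp}
Fix $\kappa_1,\kappa_2>0$ and $\delta\in(0,1)$. For every $n$ there are an instance of Problem~\eqref{P} with $m=O(n)$ and rational entries of $O(n)$ bits, numbers $\Delta,\epsilon>0$ with $\Delta/\epsilon^2\ge2^n$, and a point $x^0$ with $\phi(x^0)-\phi^*\le\Delta$, such that every descent sequence starting at $x^0$ needs at least $(\Delta/\epsilon^2)^{1-\delta}$ iterations to reach an $\epsilon$-critical point.
\end{corollary}
\begin{proof}
Fix a multiple $S\ge S_0$ of $30$ with $S^{2\delta}\ge180KR$. Apply Proposition~\ref{pr:count} with $\epsilon:=S$ and $\Delta:=KRS^{2n+2}$. Then $(S^2/180)^n\ge(KRS^{2-2\delta})^n\ge(\Delta/\epsilon^2)^{1-\delta}$. Each entry of $A$, $b$ and $c$ is the product of a power $S^\nu$, $0\le\nu\le2n$, and a rational number from a finite set that does not depend on $n$.
\end{proof}

Applying Corollary~\ref{co:exp} with $\delta/2$, we see that no method satisfying (H1) and (H2) with fixed constants admits a bound of the form $\mathrm{poly}(m,n)\,(\Delta/\epsilon^2)^{1-\delta}$ for Problem~\eqref{P}.

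\section{Application to $\ell_1$-norm principal components}\label{sec:pca}
Let the rows of $\tilde A$ be data points. To maximize $\|\tilde Av\|_1$ over the unit sphere, Kwak \cite{Kwak} proposed to replace $v$ repeatedly by the normalization of $\tilde A^T\sgn(\tilde Av)$. Consider a run without ties, meaning that no entry of $\tilde Av$ vanishes. Each change of the sign vector $s$ strictly increases $\|\tilde A^Ts\|$. For $m+1$ points in $\R^{n+1}$ with $n$ fixed, the number of changes is therefore bounded by the number $O(m^n)$ of regions of a central hyperplane arrangement. Exact algorithms enumerate these regions \cite{MKP}. The local iteration can be as long as this enumeration, up to a constant factor depending on $n$.

\begin{corollary}
There is an absolute constant $C$ such that, whenever $m\ge Cn$, some run of this iteration on $m+1$ points in $\R^{n+1}$ has no ties and changes its sign vector at least $(m/(Cn))^n-2$ times.
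\end{corollary}
\begin{proof}
Take the instance of Theorem~\ref{th:low} for $\kappa_1=1$, $\kappa_2=2$ and $\Delta/\epsilon^2=(m/n)^n$. Run \eqref{exact} from a point of $X$, using the admissible vectors $s^k\in\{-1,1\}^m$ that assign $+1$ to the zero entries of $Ax^k-b$. Then $x^{k+1}=(A^Ts^k-c)/2$. The equality $s^k=s^{k-1}$ would give $\xi^k=0$, so $s^k\ne s^{k-1}$ for $1\le k<N=(m/(Cn))^n$.

Let $y:=Ac+2b-\tau(1,\dots,1)^T$. For small $\tau>0$, we have $s^{k+1}=\sgn(AA^Ts^k-y)$ for all $k$. For $W>0$, define
\[
\tilde A:=\begin{pmatrix}A&-y/W\\0&W\end{pmatrix},\qquad\text{so that}\qquad
\tilde A\tilde A^T\begin{pmatrix}s\\1\end{pmatrix}=
\begin{pmatrix}AA^Ts-y+\langle y,s\rangle y/W^2\\ W^2-\langle y,s\rangle\end{pmatrix}.
\]
There are finitely many sign vectors. Hence, for large $W$, the run started at the normalization of $\tilde A^T(s^0,1)$ has the sign vectors $(s^1,1),(s^2,1),\dots$, and the result follows.
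\end{proof}

\section{Conclusions}\label{sec:con}
For Problem~\eqref{P} in fixed dimension, the $O(\Delta/\epsilon^2)$ bound of \cite{FSS} has the right order until $\Delta/\epsilon^2$ reaches $m^n$. Beyond that point the complexity grows at most logarithmically. No selection of subgradients, scale matrices, step sizes and boosts within \eqref{par} improves on the order $\min\{\Delta/\epsilon^2,m^n\}$. This includes the safeguarded Barzilai--Borwein rules suggested in \cite{FSS}.

Our instances use shifts and weights of very different sizes, so they do not contradict the behavior observed on the unit-weight examples of \cite{FSS}. The lower bound does not cover methods that violate (H1) or (H2), such as general non-monotone or inertial methods. It would be interesting to know whether these can do better on Problem~\eqref{P}, and to close the gap, exponential in $n$, between the constants of Theorems~\ref{th:up} and~\ref{th:low}.

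\begin{thebibliography}{99}\small
\bibitem{AKZ} H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani, \emph{On the rate of convergence of the difference-of-convex algorithm (DCA)}, J. Optim. Theory Appl., 202 (2024).
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005).
\bibitem{An} N. T. An, \emph{Secant acceleration of DC iterations}, arXiv:2612.00895, 2026.
\bibitem{AV} F. J. Arag\'on Artacho and P. T. Vuong, \emph{The boosted difference of convex functions algorithm for nonsmooth functions}, SIAM J. Optim., 30 (2020).
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program., 137 (2013).
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020).
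\bibitem{CGT} C. Cartis, N. I. M. Gould, and Ph. L. Toint, \emph{On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems}, SIAM J. Optim., 20 (2010).
\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, New York, 1983.
\bibitem{FSS} O. P. Ferreira, E. M. Santos, and J. C. O. Souza, \emph{Boosted scaled subgradient method for DC programming}, arXiv:2103.10757, 2021.
\bibitem{GOl} E. Goles and J. Olivos, \emph{The convergence of symmetric threshold automata}, Inform. and Control, 51 (1981).
\bibitem{GT} S. Gratton and Ph. L. Toint, \emph{Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof}, arXiv:2601.15970, 2026.
\bibitem{GO} M. G\"urb\"uzbalaban and M. L. Overton, \emph{On Nesterov's nonsmooth Chebyshev--Rosenbrock functions}, Nonlinear Anal., 75 (2012).
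\bibitem{Jarre} F. Jarre, \emph{On Nesterov's smooth Chebyshev--Rosenbrock function}, Optim. Methods Softw., 28 (2013).
\bibitem{Kwak} N. Kwak, \emph{Principal component analysis based on L1-norm maximization}, IEEE Trans. Pattern Anal. Mach. Intell., 30 (2008).
\bibitem{MKP} P. P. Markopoulos, G. N. Karystinos, and D. A. Pados, \emph{Optimal algorithms for $L_1$-subspace signal processing}, IEEE Trans. Signal Process., 62 (2014).
\bibitem{PL} T. Pham Dinh and H. A. Le Thi, \emph{Convex analysis approach to d.c. programming: theory, algorithms and applications}, Acta Math. Vietnam., 22 (1997).
\bibitem{SY} A. A. Sch\"affer and M. Yannakakis, \emph{Simple local search problems that are hard to solve}, SIAM J. Comput., 20 (1991).
\bibitem{SOS} J. C. O. Souza, P. R. Oliveira, and A. Soubeyran, \emph{Global convergence of a proximal linearized algorithm for difference of convex functions}, Optim. Lett., 10 (2016).
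\bibitem{Vattani} A. Vattani, \emph{$k$-means requires exponentially many iterations even in the plane}, Discrete Comput. Geom., 45 (2011).
\end{thebibliography}

\end{document}
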